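# A Square-Root Threshold for the Characteristic Time Approximation of gLRU Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gLRU policy of Friedlander and Aggarwal adds one chunk of a file to the cache per request and evicts one chunk from the least recently used file. Its steady state has so far been described by a heuristic characteristic time approximation. This paper determines when that approximation is correct under independent Poisson requests. For capacity $C$, files of at most $S$ chunks, and arbitrary popularities, the gLRU cache differs from the approximating timer-based cache in $O(S\sqrt C)$ chunks on average. The implied constant is absolute, and the order is optimal for $S$ up to a constant multiple of $\sqrt C$. The predicted chunk distributions are asymptotically exact, uniformly over catalogs, if and only if $S=o(\sqrt C)$. In particular, the approximation can fail although every file is a vanishing fraction of the cache. For files of equal size, it also follows that the chunk hit ratio of gLRU is at least that of LRU, up to $O(S\log C/\sqrt C)$.

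**Index Terms:** Caching, Least Recently Used, Partial Caching, Characteristic Time Approximation, Steady State.

## I. Introduction

Caches are commonly dimensioned using the characteristic time approximation [2], [3]. It replaces the capacity constraint by a timer: a file is dropped once it has gone unrequested for a fixed time $t_C$. The files then evolve independently, and their hit probabilities are explicit. For the Least Recently Used (LRU) policy this step is well understood.

Video files are large, and it is useful to cache only their opening chunks. For this purpose Friedlander and Aggarwal [1] introduced gLRU, in which a request lengthens the cached prefix by one chunk. They proposed that a file requested at rate $q$ has at least $j$ cached chunks with probability about $(1-e^{-qt_C})^j$, and they supported the formula by simulation. Their derivation rests on two assumptions. The first is that the eviction age is nearly deterministic. The second is that a file is rarely requested while its eviction is in progress.

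This paper settles the range of validity of that formula in the Poisson model of [1]. Let $C$ be the capacity and $S$ the largest file size. We show that the stationary gLRU cache and the timer-based cache, fed by the same requests, differ in at most $KS\sqrt C$ chunks on average. Here $K$ is an absolute constant, and nothing is assumed about the number of files, the popularity law, or the relation between popularity and size.

We also show that $\sqrt C$ is a true threshold. For example, take many equally popular files of equal size $S\gg\sqrt C$ and a cache holding half of the catalog. Then, in the limit, one of the predicted probabilities is wrong by more than $0.049$. For LRU, by contrast, $S=o(C)$ suffices.

Section II discusses earlier work and Section III gives the model. Section IV states the main results. The upper bound is proved in Section V and the lower bounds in Section VI. Section VII applies the results to performance metrics and compares gLRU with LRU. Section VIII concludes, and two estimates are deferred to the appendices.

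## II. Related Work

**Analysis of LRU Caching:** The approximation originates with Fagin [2] and Che, Tung and Wang [3]. Fricker, Robert and Roberts [4] explained its accuracy. Jiang, Nain and Towsley [5] proved convergence for independent stationary request processes, with rate $O(\sqrt{\log C/C})$ under regularity conditions on the popularities and inter-request times. Brenner [6] gave a Lyapunov proof. Gao, Simchi-Levi and Yao [7] obtained a limit theorem for objects that grow at each access, and Che et al. [8] proposed corrections for objects comparable in size to the cache. In all these models, the amount moved to the head of the cache does not depend on earlier evictions. In gLRU it does.

**Policies with State-Dependent Insertion:** Characteristic time approximations have been proposed for many such policies [9]. The closest rigorous work is that of Gast and Van Houdt [10] on LRU($\mathbf m$) and $h$-LRU. They prove that the transient behavior converges to differential equations whose fixed point is the approximation. We know of no earlier error bound or convergence proof for gLRU.

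**Methods:** Following the discrepancies between two coupled systems is the second-class particle technique for interacting particle systems [11]. Testing a conservation law against a smoothed sign goes back to Kruzhkov [12]. Resampling one coordinate is familiar from Stein's method. The facts about Poisson processes that we use are in [13], [14].

## III. System Model and Problem Formulation

### A. System Parameters

There are $N$ files. File $i$ has $s_i\ge1$ unit chunks and is requested according to a Poisson process of rate $q_i>0$ on $\mathbb R$. These processes are independent. Put $S=\max_i s_i$. The capacity is an integer $C$ with $S\le C<\sum_i s_i$.

The *age* $A_i(t)$ is the time since the latest request for file $i$. A file is *older* than another if its age is larger. A *gap* of a file is the interval between two consecutive requests for it.

### B. Cache Replacement Policy

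Let $X_i(t)$ be the number of cached chunks of file $i$, so that $\sum_iX_i=C$. Put $g_i(x)=\min(x+1,s_i)$. Under gLRU, a request for $i$ replaces $X_i$ by $g_i(X_i)$. If this adds a chunk, one chunk is evicted from the oldest nonempty file.

Requesting each file $S$ times in a row, in a fixed order, produces the same state from every initial state. This pattern almost surely occurs infinitely often in the past. Hence there is a unique stationary version of the cache, and it is a function of the past requests. We always use this version. Variables without a time argument are evaluated at time $0$.

### C. Problem Formulation

In the timer-based cache $Y$, a request for $i$ replaces $Y_i$ by $g_i(Y_i)$. When the age of the file reaches $t_C$, the file *expires* and $Y_i$ is set to $0$. Thus the $Y_i$ are independent, and

$$P(Y_i\ge j)=h_j(i):=(1-e^{-q_it_C})^j,\qquad 1\le j\le s_i .$$

The characteristic time $t_C$ is the unique solution of $\sum_{i,j}h_j(i)=C$. This is the approximation of [1]. We drive $X$ and $Y$ by the same requests and study

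$$\mathrm{Err}=\sum_{i}\sum_{j=1}^{s_i}\big|P(X_i\ge j)-h_j(i)\big|,\qquad \Delta=\sum_iE|X_i-Y_i| .$$

Clearly $\mathrm{Err}\le\Delta\le2C$. Throughout, $K$ and $c$ denote positive absolute constants that may change from line to line.

## IV. Accuracy of the Characteristic Time Approximation

### A. Challenges for the Analysis of gLRU

For LRU, with the last file truncated to fill the cache, the true and the timer-based cache are initial segments of the same list. They differ only by the fluctuation of the timer-based occupancy, which is at most $\sqrt{SC}$ on average.

For gLRU, one early eviction affects a file during up to $S$ later requests. It frees space, which delays other evictions, and these delays in turn cause early evictions. One must show that this feedback does not sustain itself in steady state.

### B. Main Results

**Theorem 1.** For every $N$, all rates and all sizes, $\mathrm{Err}\le\Delta\le KS\sqrt C$.

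**Theorem 2.** Consider catalogs of equally popular files, all of size $S$.

(a) If $S\le c\sqrt C$, there is an $N$ for which $\Delta\ge cS\sqrt C$.

(b) If $400\le S\le\sqrt C$, there is an $N$ for which $\mathrm{Err}\ge cS^2$.

**Corollary 1.** Let $C\to\infty$. The supremum of $\mathrm{Err}/C$ over all catalogs with file sizes at most $S(C)$ tends to zero if and only if $S(C)=o(\sqrt C)$.

The corollary follows from Theorem 1 and from Theorem 2(b) applied with file size $\min(S(C),\lfloor\sqrt C\rfloor)$. The same threshold appears at every fixed ratio of cache size to catalog size.

**Theorem 3.** For $N$ equally popular files of size $S$, put $\epsilon=\max_j|P(X_1\ge j)-h_j(1)|$.

(a) Always $\epsilon\le KS/\sqrt C$.

(b) Suppose that $N\to\infty$, $C/(NS)\to C_p\in(0,1)$ and $S/\sqrt C\to\infty$. Let $x>0$ solve $(1-e^{-x})/x=C_p$. Then
$$\liminf\epsilon\ge e^{-x}\tanh\frac{1-C_p}{2}.$$
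For $C_p=1/2$ the right side exceeds $0.049$.

### C. Discussion

The threshold has a simple informal explanation in the setting of Theorem 3. Between two requests for a given file, about $N$ chunks are evicted. A file at the tail of the cache is therefore removed completely before its next request only if $S\ll N$, that is, $S^2\ll C$. Theorem 1 shows that no popularity law makes the approximation fail earlier. In the streaming experiments of [1], the mean file size is already comparable to $\sqrt C$.

## V. Proof of the Upper Bound

Since $\Delta\le 2C$, we may assume that $S\le\sqrt C$ and that $C$ exceeds any given absolute constant. Rescale time so that $t_C=1$, and put

$$\rho_i=1-e^{-q_i},\qquad \delta_i=q_ie^{-q_i},\qquad \ell=\log(eS).$$

A gap is *short* if its length is less than $1$, and *long* otherwise. We omit the index $i$ when discussing a single file.

We use two standard facts. The first is Mecke's formula: for a Poisson process $\Pi$ of rate $q$ and $f\ge0$,
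$$E\sum_{t\in\Pi}f(t,\Pi)=q\int Ef(t,\Pi\cup\{t\})\,dt .$$
The second concerns the law $P^0$ obtained by adding a request for $i$ at time $t_0=0$. If $(t_m)_{m\in\mathbb Z}$ are the requests for $i$, then under $P^0$ the state just before each $t_m$ has the stationary law.

### A. The Eviction Boundary

Let $B_i\ge1$ be the value of $X_i$ just after the latest request for $i$. The eviction rule gives

$$X_i<B_i\ \Longrightarrow\ \text{every file older than } i \text{ is empty}. \tag{1}$$

So every file younger than a nonempty file is nonempty. Also, at most one file has $0<X_i<B_i$. Writing $\theta_i=P(0<X_i<B_i)$, we get $\sum_i\theta_i\le1$. Define

$$r_i=X_i-B_i\mathbf 1\{A_i<1\},\qquad R=\sum_ir_i=C-\sum_iB_i\mathbf 1\{A_i<1\}.$$

A positive $r_i$ counts chunks kept past expiry, and a negative $r_i$ counts chunks evicted before expiry. By (1), the two signs never occur at the same time. Hence $|R|=\sum_i|r_i|$ and $R^+=\sum_{i:A_i\ge1}X_i$.

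The next two lemmas limit the influence of one file on the others.

**Lemma 1.** Suppose two gLRU caches $X,X'$ start in the same state and receive the same requests, except those for file $i$. Then at all times
$$\sum_{j\ne i}(X'_j-X_j)^+\le I+J',$$
where $I$ counts the chunks of $i$ inserted into $X$ so far and $J'$ counts the chunks of $i$ evicted from $X'$ so far.

*Proof.* Put $G^\pm=\sum_{j\ne i}(X_j'-X_j)^\pm$, so that $G^+-G^-=X_i-X_i'$. We claim that at each request at least one of $G^+,G^-$ does not increase.

The insertion step increases neither, since $g_j$ is nondecreasing and 1-Lipschitz. If $X$ then evicts from no file $j\ne i$, the quantity $G^+$ does not increase. The same holds for $X'$ and $G^-$. Otherwise $X$ and $X'$ evict from files $k,k'\neq i$, respectively. If $k=k'$, the evictions change neither quantity. If $k$ is older than $k'$, then $X_k'=0<X_k$, so $G^-$ falls by one at $k$ and rises by at most one at $k'$. The remaining case is symmetric.

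By the claim, each increment of $G^+$ is at most the positive part of the increment of $X_i-X_i'$. Summing proves the lemma. ∎

**Lemma 2.** Suppose the requests of $X$ and $X'$ differ only for file $i$ and only during $[-1,0]$. Let $\nu$ be the number of requests for $i$ that $X$ receives in this window, and let $b=g_i(X_i(-1^-))$. Then
$$R'^+\le R^++2b+\min(\nu,s_i).$$
In particular, $|R'^+-R^+|\le3s_i$.

*Proof.* Let $V(t)$ and $V'(t)$ count the cached chunks of the files $j\ne i$ not requested in $(-1,t]$. Both are nonincreasing, $V(0)\le R^+$, and $R'^+\le V'(0)+b$.

We may assume $V'(0)>0$. Then in $X'$ file $i$ loses nothing after its first request in the window, so $J'\le b$. Let $t$ be the first time in $[-1,0]$ at which $V$ vanishes, or $t=0$ if there is none. In $X$, file $i$ loses nothing between its first request in the window and $t$, so $I\le\min(\nu,s_i)$ at time $t$. Lemma 1 gives
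$$V'(0)\le V'(t)\le V(t)+b+\min(\nu,s_i),$$
and $V(t)=V(0)$. The last assertion follows by exchanging the two caches. ∎

### B. Discrepancy Tokens

For each file define a third process $W$. It equals $X$ whenever $A\ge1$, is replaced by $g(W)$ at each request, and is otherwise constant. Then $W\ge\max(X,Y)$.

Place a *positive token* on each integer level in $(Y,W]$ and a *negative token* on each integer level in $(X,W]$. Their numbers are $n^+=W-Y$ and $n^-=W-X$. With $n=n^++n^-$, we have $X-Y=n^+-n^-$ and $|X-Y|\le n$.

At a request, the tokens at level $s$ disappear and the others move up one level. At an expiry, all tokens disappear and new positive tokens appear on $(0,X]$. Call a token *pending* if it has appeared since the latest request. The pending tokens are positive and occupy $(0,X]$ if $A\ge1$. They are negative and occupy $(X,B]$ if $A<1$. Their signed number is therefore $r$. A token that is pending when a request arrives is said to be *born* at that request.

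Let $u^\pm\in\{0,1\}$ count the tokens of each sign at level $s$, and put $v^\pm=n^\pm-u^\pm$. Then

$$u^+-u^-=\mathbf 1\{X=s\}-\mathbf 1\{Y=s\},\qquad v^+-v^-=g(X)-g(Y). \tag{2}$$

For $0\le m<s$, let $a_m^\pm$ be the probability that level $s-m$ carries a pending token of sign $\pm$. A token born from this level spends the $k$-th following gap at level $s-m+k$, provided that $k\le m$ and the file has not expired in the meantime. By Mecke's formula, such tokens contribute $a_m^\pm\rho^k$ to the expected number at that level. With $\kappa_m=1+\rho+\dots+\rho^m$, we obtain

$$En^\pm=\sum_ma_m^\pm\kappa_m,\qquad Eu^\pm=\sum_ma_m^\pm\rho^m,\qquad Er^\pm=\sum_ma^\pm_m . \tag{3}$$

It follows that

$$qEr^\pm=qEu^\pm+\delta Ev^\pm, \tag{4}$$

$$E[\text{number of tokens at any given level}]\le E|r| . \tag{5}$$

Unless $0<X<B$, the pending tokens occupy the lowest $|r|$ levels, which have the largest values of $\kappa_m$. Hence

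$$En\ge\bar\kappa\,(E|r|-s\theta),\qquad \bar\kappa:=\frac1s\sum_{m<s}\kappa_m . \tag{6}$$

### C. A Balance Inequality

Since $\sum_i\rho_i\le C$, the number $F=1+\sum_i\rho_ie^{-q_i}$ lies in $[1,2C]$. Put
$$L=\ell+\log(2C/F),\qquad M=18\,\ell\sqrt C/L .$$
The function $S/\log(eS)$ is nondecreasing and $S\le\sqrt C$, so $SL/\ell\le3\sqrt C$. Therefore

$$6S\le M\le18\sqrt C,\qquad M\ge\sqrt C/(1+\log 2C). \tag{7}$$

Let $\psi(k)=e^{-k^+/M}$, $\pi^+=\psi(R(0))$ and $\pi^-=1-\pi^+$. We call $\pi^\pm$ the *cost* of a token of sign $\pm$. It is a smoothed indicator that the sign of the token disagrees with the sign of $R$. Define

$$D_i=\sum_\pm E\big[\pi^\pm\big(q_iu_i^\pm(0)+\delta_iv_i^\pm(-1)\big)\big].$$

Informally, $D_i$ is the rate at which tokens of file $i$ disappear while $R$ has the opposite sign.

**Lemma 3.** $\sum_iD_i\le K\ell\sqrt C$.

*Proof.* Define $\Phi$ on $\mathbb Z$ by $\Phi(0)=0$ and $\Phi(k-1)-\Phi(k)=\psi(k)$. The process $\Phi(R(t))$ is bounded, stationary and piecewise constant, so the expected sum of its jumps per unit time is zero. It jumps only at requests and expiries.

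*Requests.* A request for $i$ changes $R$ to $R-r_i-\mathbf 1\{X_i<s_i\}$. The jump of $\Phi$ is at most
$$-r_i^-+\pi^+\mathbf 1\{X_i<s_i\}+3\pi^+r_i^+ .$$
For $r_i=0$ this is an equality. For $r_i<0$ it is also an equality, since then $R\le r_i$ and $\psi=1$ on the range involved. For $r_i>0$ the jump is a sum of at most $2r_i$ terms, each at most $e^{S/M}\pi^+\le\frac32\pi^+$.

*Expiries.* File $i$ expires at rate $\delta_i$. By Mecke's formula, the system seen from an expiry at time $0$ is obtained by replacing the requests for $i$ in $[-1,0]$ with a single request at $-1$. In that system $R$ jumps from $R'-b_i$ to $R'$, where $b_i=g_i(X_i(-1))$. Let $\nu_i$ be the number of requests that were replaced. By Lemma 2, the jump of $\Phi$ is at most
$$-b_i\psi(R')\le-\pi^+b_i+\frac{\pi^+}{M}\,b_i\big(2b_i+\min(\nu_i,S)\big).$$
Put $\beta_i=g_i(Y_i(-1))$, which is independent of $\nu_i$. By (2), $b_i\le\beta_i+v_i^+(-1)$. The map $b\mapsto b(2b+\min(\nu_i,S))$ is increasing and $5S$-Lipschitz on $[0,S]$, so
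$$b_i\big(2b_i+\min(\nu_i,S)\big)\le\beta_i(2\beta_i+\nu_i)+5Sv_i^+(-1).$$
By (7), the last term contributes at most $\frac56D_i$ to the mean rate of change.

*Summation.* Put $\xi_i=q_i\mathbf 1\{Y_i<s_i\}-\delta_i\beta_i$. Equations (2) and (4) give
$$-q_iEr_i^-+E\big[\pi^+(q_i\mathbf 1\{X_i<s_i\}-\delta_ib_i)\big]=E[\pi^+\xi_i]-D_i .$$
Adding all contributions, we obtain

$$\frac16\sum_iD_i\le E\Big|\sum_i\xi_i\Big|+\frac1M\sum_i\delta_iE[2\beta_i^2+q_i\beta_i]+3\sum_iq_iE[\pi^+r_i^+]. \tag{8}$$

Appendix A shows that each term on the right is at most $K\ell\sqrt C$. ∎

### D. The Total Cost of the Tokens

For $0<\eta\le1/4$, call file $i$ *hot* if $s_ie^{-q_i}\le\eta$, and let $\mathcal H$ be the set of hot files. A hot file has $\rho^s\ge3/4$, hence $EY\ge s/2$ and $\bar\kappa\ge s/4$. Together with (6), this gives

$$\sum_{\mathcal H}s_i\le2C,\qquad \sum_{\mathcal H}s_iE|r_i|\le4\sum_{\mathcal H}En_i+S^2. \tag{9}$$

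The following lemma is proved in Appendix B.

**Lemma 4.** For $S\le\sqrt C$, with $K$ independent of $\eta$:

(a) $\sum_{\mathcal H}E[n_i^-;\,Y_i<s_i]\le K\eta\big(\sum_{\mathcal H}En_i+S\sqrt C\big)+2S$.

(b) $\sum_{\mathcal H}E[n_i^+;\,W_i<s_i]\le K\eta\sum_{\mathcal H}En_i+KS^2$.

We now bound the cost of all tokens. The essential point is that the coefficient $2/5$ below is less than $1/2$.

**Lemma 5.**
$$\sum_iE[\pi^+n_i^++\pi^-n_i^-]\le\frac25\sum_iEn_i+K\frac S\ell\sum_iD_i+KS\sqrt C .$$

*Proof.* Fix $\eta$ so small that $K\eta\le1/5$ in both parts of Lemma 4.

*Hot files.* On $\{W=s\}$ we have $n^\pm\le su^\pm$. The expected cost on this event is thus at most $sD/q$, and $q/s\ge\log(es)/s\ge\ell/S$. Since $W<s$ implies $Y<s$, Lemma 4 bounds the remaining cost of the hot files by $\frac25\sum_{\mathcal H}En_i+KS\sqrt C$.

*Pending tokens.* Negative pending tokens have cost $0$. Positive ones have total cost $R^+e^{-R^+/M}\le M\le18\sqrt C$.

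It remains to treat the non-pending tokens of a file that is not hot. If $q\le1/4$, their expected number is at most $En/4$, by (3) and $\kappa_m-1\le\rho\kappa_m$. So assume $1/4<q<\log(s/\eta)$. Since $qe^{-q}$ is unimodal, we have $q\ge\delta\ge\ell/(KS)$.

If a token born before time $-1$ is present at time $0$, the file was requested in $(-1,0]$. The token was therefore below level $s$ at time $-1$. Such tokens have expected cost at most $D/\delta\le KSD/\ell$. For the tokens born in $(-1,0]$ we distinguish two cases, using a large absolute constant $s_0$.

*Case $s\ge s_0$.* We claim that $q\le\frac25\bar\kappa$. We have $\kappa_m=e^q(1-\rho^{m+1})$, and $\rho^{m+1}\le e^{-\eta/2}$ when $m+1\ge s/2$. Hence $\bar\kappa\ge\frac12e^q(1-e^{-\eta/2})$, which proves the claim for $q$ above some constant $q_0$. For $q\le q_0$, the ratio $\bar\kappa/e^q$ tends to $1$ uniformly as $s\to\infty$, while $qe^{-q}\le1/e<2/5$. So the claim holds once $s_0$ is large.

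The expected number of tokens born in $(-1,0]$ is $qE|r|$. By the claim and (6), this is at most $\frac25En+S^2\theta$.

*Case $s<s_0$.* The expected number of tokens born in the last $1/(4q)$ time units is $E|r|/4\le En/4$. Consider a token born from level $s-m$ at a time $-t$ with $1/(4q)\le t<1$. Let $\nu$ count the requests for the file in $(-t,0]$. The token is present at time $0$ exactly when $\nu\le m-1$, and it is at level $s$ exactly when $\nu=m-1$. Since $\nu$ is Poisson with mean at least $1/4$ and $m<s_0$,
$$P(\nu\le m-1)\le K_1P(\nu=m-1),$$
where $K_1$ depends only on $s_0$.

Let $\tilde\pi^\pm$ be the costs computed after deleting all requests for this file in $[-1,0]$. By Lemma 2, $|\tilde\pi^\pm-\pi^\pm|\le3s_0/M$. The variable $\nu$ is independent of the pair formed by $\tilde\pi^\pm$ and the history up to time $-t$. By Mecke's formula, these tokens therefore have expected cost at most
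$$K_1\sum_\pm E[\tilde\pi^\pm u^\pm]+\frac{3s_0}MEn\le\frac{K_1D}q+\frac{3s_0(K_1+1)}MEn .$$
By (7), the last coefficient is at most $1/10$ for large $C$, and $1/4+1/10<2/5$.

Summing over the files and using $S^2\sum_i\theta_i\le S\sqrt C$ completes the proof. ∎

### E. Proof of Theorem 1

Since $\pi^++\pi^-=1$ and $\sum_i(n_i^+-n_i^-)=C-\sum_iY_i$,
$$\sum_in_i=(1-2\pi^+)\Big(C-\sum_iY_i\Big)+2\sum_i(\pi^+n_i^++\pi^-n_i^-).$$
The sum $\sum_iY_i$ has mean $C$ and variance at most $SC$. Taking expectations and applying Lemmas 5 and 3, we get
$$\sum_iEn_i\le\sqrt{SC}+\frac45\sum_iEn_i+KS\sqrt C.$$
Hence

$$\Delta\le\sum_iEn_i\le KS\sqrt C. \tag{10}$$

This proves the theorem. ∎

## VI. Sharpness of the Bound

In this section all $N$ files have size $S$ and rate $q$, and $t_C=1$. Write $H_j=P(X_1\ge j)$ and $h_j=\rho^j$. The uncached fraction of the catalog is
$$d=1-\frac C{NS}=\frac1S\sum_{j=1}^S(1-\rho^j).$$
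As a function of $y=Se^{-q}$, it is increasing and lies in $[y/4,y]$ for $y\le1$. Hence

$$d\le1/4\ \Longrightarrow\ d\le Se^{-q}\le4d. \tag{11}$$

### A. The Coupling Error

*Proof of Theorem 2(a).* Fix a small $\eta$, and then take $c$ small in terms of $\eta$. Choose $N$ with $\eta/8\le d\le\eta/4$. This is possible because the admissible values of $NS$ fill an interval of length at least $\eta C/8\ge S$. By (11), every file is hot and $e^{-q}\ge\eta/(8S)$.

Put $\tau=1/q<1$ and $\zeta_i=Y_i(\tau)-Y_i(0)$. The quantity $C-\sum_iY_i$ equals $R$ plus the signed number of non-pending tokens. These tokens are created at total rate at most $qE|R|$, and by stationarity they disappear at the same rate. Therefore
$$E\Big|\sum_i\zeta_i\Big|\le2E|R|+2q\tau E|R|=4E|R| .$$

The $\zeta_i$ are independent, centered and bounded by $S$. Moreover, $\zeta_i=-S$ if $A_i(\tau)\in[1,1+\tau)$ and the preceding $S-1$ gaps were short. This event has probability $e^{-q}(1-e^{-1})\rho^{S-1}\ge\eta/(20S)$. So $\sum_i\zeta_i$ has variance $\sigma^2\ge\eta C/20\ge S^2$ and fourth moment at most $3\sigma^4+S^2\sigma^2\le4\sigma^4$.

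Hölder's inequality gives $E|\sum_i\zeta_i|\ge\sigma/2$, and thus $E|R|\ge\sqrt{\eta C}/40$. By (9),
$$T:=\sum_iEn_i\ge S\sqrt{\eta C}/200 .$$
Since $\sum_iEY_i=C$, the negative tokens account for exactly half of $T$. On $\{Y_i=S\}$ we have $n_i^-=|X_i-Y_i|$. Lemma 4(a) now yields
$$\Delta\ge\frac T2-K\eta(T+S\sqrt C)-2S\ge\Big(\frac{\sqrt\eta}{800}-K\eta\Big)S\sqrt C-2S .$$
The bracket is positive for small $\eta$. The term $2S$ is negligible because $\sqrt C\ge1/c$. ∎

### B. The Error in the Chunk Distribution

**Lemma 6.** If $m:=N-C/S\ge1$, then for $1\le j\le S$,
$$H_j\le H_{j-1}\Big(1-\frac1N\Big(1-\frac1m\Big)^{S-j+1}\Big).$$

*Proof.* Condition on the state at the start of a gap of file $1$. With probability $1/N$, all other files are requested before the gap ends, and file $1$ becomes the oldest file.

At all times at least $m$ files are incomplete. So from that moment on, while file $1$ is nonempty, it loses chunks at rate at least $(m-1)q$, whereas the gap ends at rate $q$. Thus it loses at least $\min(k,B_1)$ chunks during the gap with probability at least $N^{-1}(1-1/m)^k$.

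For $k=S-j+1$, such a loss leaves fewer than $j$ chunks. The gap starts with at least $j$ chunks with probability $H_{j-1}$, and it ends with at least $j$ chunks with probability $H_j$. ∎

*Proof of Theorem 2(b).* Choose $N$ with $S/100\le m\le S/50$. Then $N\ge C/S\ge S$ and $d=m/N$. By (11), $1-\rho\le0.08/N$, so every $h_j$ is at least $0.92$. Let $k=\lfloor m/4\rfloor\ge S/800$.

If $H_{S-k}<1/2$, the top $k$ levels give $\mathrm{Err}\ge0.4Nk\ge cS^2$. Otherwise, for $S-2k<j\le S-k$, Lemma 6 gives $H_{j-1}-H_j\ge1/(4N)$, whereas $h_{j-1}-h_j\le0.08/N$. So $H_j-h_j$ decreases by at least $1/(6N)$ at each of $k$ consecutive steps. This forces $\sum_j|H_j-h_j|\ge k^2/(24N)$, that is, $\mathrm{Err}\ge k^2/24$. ∎

*Proof of Theorem 3.* (a) We may assume that $S\le\sqrt C$ and that $C$ is large. Since $\kappa_j\ge\frac{j+1}S\kappa_{S-1}$, we have $\bar\kappa\ge EY_1/2=C/(2N)$. By (5), (6), (10) and symmetry,
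$$\epsilon\le E|r_1|\le\frac{En_1}{\bar\kappa}+\frac SN\le\frac{KS}{\sqrt C}+\frac{S^2}C .$$

(b) Here $S/N\to\infty$ and $m/N\to1-C_p$. Choose integers $k$ with $k/N\to\infty$ and $k/S\to0$. Applying Lemma 6 to the top $k$ levels gives
$$H_S\le H_{S-k}\exp\Big(-\frac1N\sum_{l=1}^k(1-1/m)^l\Big)=\big(e^{-(1-C_p)}+o(1)\big)H_{S-k}.$$
On the other hand, $S^{-1}\sum_j\rho^j\to C_p$ implies $-S\log\rho\to x$, by monotonicity and convergence of Riemann sums. Thus both $h_S$ and $h_{S-k}$ tend to $e^{-x}$. Therefore
$$e^{-x}-\epsilon\le e^{-(1-C_p)}(e^{-x}+\epsilon)+o(1),$$
which is the stated bound. For $C_p=1/2$ we have $x<1.6$, and $e^{-1.6}\tanh(1/4)>0.049$. ∎

## VII. Performance of gLRU

Let $p_i=q_i/\sum_jq_j$ be the probability that a request is for file $i$. The next bound controls every per-request metric that is Lipschitz in the length of the cached prefix.

**Corollary 2.** For every catalog, $\sum_ip_iE|X_i-Y_i|\le KS^2\log(2C)/\sqrt C$.

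*Proof.* Assume $S\le\sqrt C$, $C\ge4$ and $t_C=1$. Theorem 1 handles the files with $p_i\le4S(\log C)/C$. Consider any other file.

By (1), a loss during one of its gaps requires at least $C/S-1\ge C/(2S)$ requests for other files in that gap. This has probability at most $e^{-p_iC/(2S)}\le C^{-2}$. A long gap also has probability at most $C^{-2}$, because $\sum_jq_j\ge\sum_j\rho_j\ge C/S$. If neither occurs in the last $s_i$ gaps, then $X_i=Y_i=s_i$. Hence $E|X_i-Y_i|\le2S^2/C^2$. ∎

In [1], gLRU was found by simulation to serve a larger proportion of chunks from the cache than LRU. For equal sizes this holds for every popularity law, up to the approximation error.

**Corollary 3.** Suppose that all files have size $S$ and that $S$ divides $C$. Let $p_c$ be the stationary proportion of requested chunks found in the cache. Then
$$p_c^{\mathrm{gLRU}}\ge p_c^{\mathrm{LRU}}-KS\log(2C)/\sqrt C .$$

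*Proof.* LRU is gLRU with unit sizes and capacity $C/S$. Let $t'$ be its characteristic time. By Corollary 2, applied to both caches, it suffices to prove
$$\sum_iq_i\big[G(q_it_C)-(1-e^{-q_it'})\big]\ge0,\qquad G(a)=\frac1S\sum_{j=1}^S(1-e^{-a})^j .$$
With $\rho=1-e^{-a}$,
$$\frac{G'(a)}{1-G(a)}=\frac{\sum_{j=0}^{S-1}(j+1)\rho^j}{\sum_{j=0}^{S-1}(S-j)\rho^j}.$$
This is nondecreasing in $a$, because $(j+1)/(S-j)$ increases with $j$. Hence $-a^{-1}\log(1-G(a))$ is nondecreasing. So there is a $q^*$ such that the bracket is nonpositive for $q_i<q^*$ and nonnegative for $q_i>q^*$. The brackets sum to zero, so the weights $q_i$ may be replaced by $q_i-q^*$. Every term is then nonnegative. ∎

## VIII. Conclusions and Future Work

Under independent Poisson requests, the characteristic time approximation for gLRU has relative error $O(S/\sqrt C)$ for every catalog. It is uniformly asymptotically exact precisely when $S=o(\sqrt C)$. The constants have not been optimized and are not meant as numerical guarantees.

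Three questions remain open. Below the threshold, the worst-case order of $\Delta$ is determined, but that of $\mathrm{Err}$ is only placed between $S^2$ and $S\sqrt C$. Above the threshold, a corrected formula is needed that accounts for interrupted evictions. Finally, Lemma 1 uses the fact that the growth rule is 1-Lipschitz, so the faster-growing policies gLRU($d$) of [1] are not covered.

## Appendix A. The Three Terms in (8)

Put $\mu_i=E\beta_i=\sum_{j=0}^{s_i-1}\rho_i^j$. We use the elementary relations
$$\mu_i\le\min(S,e^{q_i}),\qquad \sum_i\rho_i\mu_i=C,\qquad P(Y_i<s_i)=e^{-q_i}\mu_i,$$
$$E\beta_i^2=\sum_{j=0}^{s_i-1}(2j+1)\rho_i^j\le2\mu_i^2,\qquad q_i\le\rho_i(1+q_i).$$

*First term.* The $\xi_i$ are independent and centered, and $E\xi_i^2\le3q_i^2e^{-q_i}\mu_i\le K\rho_i\mu_i$. Hence $E|\sum_i\xi_i|\le K\sqrt C$.

*Second term.* Write this term as $\Gamma/M$. Then
$$\Gamma\le\sum_i\rho_i\mu_i(1+q_i)e^{-q_i}(4\mu_i+q_i).$$
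Since $(1+q)\min(1,Se^{-q})\le\ell$, we have $\Gamma\le K\ell C$. Put $z=\log(2C/F)=L-\ell$. The Cauchy–Schwarz inequality also gives
$$\Gamma\le4S^2\sum_i\rho_ie^{-q_i}(1+q_i)^2\le KS^2\sqrt{FC}\le KCe^{2\ell-z/2}.$$
Use the first bound if $z\le8\ell$ and the second otherwise. In both cases $\Gamma L\le K\ell^2C$, so $\Gamma/M\le K\ell\sqrt C$.

*Third term.* Since $\sum_i\pi^+r_i^+\le M$, the files with $q_i\le2L$ contribute at most $2LM=36\ell\sqrt C$ to the sum.

Now let $q_i>2L$. If $r_i>0$, then by (1) $R^+$ is at least the number of files with age in $[1,A_i)$. Given $A_i=1+t$, this number is a sum of independent indicators with mean
$$\sum_{j\ne i}e^{-q_j}(1-e^{-q_jt})\ge(F-2)\min(t,1).$$
Using $1-e^{-1/M}\ge1/(2M)$, we get
$$E[\pi^+r_i^+]\le2s_ie^{-q_i}\int_0^\infty q_ie^{-q_it}e^{-F\min(t,1)/(2M)}\,dt\le4s_ie^{-q_i}(1+q_i)\frac MF .$$
These files have $EY_i\ge s_i/2$, so their sizes sum to at most $2C$. They also satisfy $q_i(1+q_i)e^{-q_i}\le Ke^{-L}\le KF/C$. Their total contribution is therefore at most $KM\le K\sqrt C$. ∎

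## Appendix B. Proof of Lemma 4

**Part (a).** Hot files with $q_i>\sqrt C$ contribute at most $\sum s_i^2e^{-q_i}\le2SCe^{-\sqrt C}\le2S$. Fix a hot file $i$ with $q\le\sqrt C$.

Let $Q$ be the law $P^0$ conditioned on the gap ending at $t_0=0$ being long. Let $\mathcal E$ be the event that, for some $1\le m\le s$, the gaps ending at $t_1,\dots,t_m$ are short and $X_i<B_i$ just before $t_m$.

If $n^->0$ and $Y=j<s$, then $j\ge1$ and the $j$-th latest request ended a long gap. All later gaps were short, and the file lost a chunk during one of them. Evaluating this event just before $t_j$ gives $P(n^->0,Y=j)\le e^{-q}Q(\mathcal E)$. Hence

$$E[n^-;Y<s]\le s^2e^{-q}Q(\mathcal E)\le\eta s\,Q(\mathcal E). \tag{12}$$

Put $\tau=\max(1,4s/q)$. Starting from $Q$, replace the requests for $i$ in $(-\tau,0)$ by an independent Poisson sample of rate $q$. The resulting system $(X',Y')$ has law $P^0$.

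With probability at least $1/2$, independently of $\mathcal E$, the new sample forces $Y_i'(0^-)=s$. Indeed, $s$ independent exponential gaps are all short with probability at least $3/4$. By Markov's inequality, their total length is below $\tau$ with probability at least $3/4$.

Since $q\tau\le4\sqrt C$, Chebyshev's inequality shows that the old and the new sample each have at most $8\sqrt C$ points, except with probability at most $C^{-1/2}$.

Suppose that $\mathcal E$ and these two events occur, and consider the instant before $t_m$. There $Y_i'=s$. By (1), the files older than $i$ are empty in $X$. By Lemma 1, in $X'$ they hold at most
$$(8\sqrt C+s)+(8\sqrt C+2s)\le19\sqrt C$$
chunks. Let $\mathcal N_i$ be the event that file $i$ has more than $s_i/2$ cached chunks while the older files hold at most $19\sqrt C$. One of two things must happen.

- If $X_i'>s/2$, then $\mathcal N_i$ holds for $X'$ just before one of $t_1,\dots,t_s$. This has probability at most $sP(\mathcal N_i)$.
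- If $X_i'\le s/2$, the new system has at least $s/2$ negative tokens. Each was pending just before one of its $2s$ requests with indices $-s+1,\dots,s$. By Markov's inequality, this has probability at most $4E|r|$.

Consequently,
$$\tfrac12Q(\mathcal E)\le sP(\mathcal N_i)+4E|r|+C^{-1/2}.$$
In every state, considering the youngest file for which $\mathcal N_i$ holds shows that
$$\sum_is_i\mathbf 1_{\mathcal N_i}\le2(19\sqrt C+S)\le40\sqrt C .$$
Substituting in (12), summing over the hot files and using (9) proves (a).

**Part (b).** If positive tokens are born when $r=s$, then $W=s$ until the next expiry. So every positive token present on $\{W<s\}$ is pending in, or was born from, a state with $0<r<s$. The computation leading to (3), with $\kappa_m\le s$, bounds the left side of (b) by
$$\alpha:=\sum_{\mathcal H}s_i^2P(0<r_i<s_i).$$
Let $Z_i$ indicate that $Y_i<s_i$ just after the latest request for $i$. Then
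$$\{0<r<s\}\subset\{0<X<B\}\cup\{A\ge1,\,Z=0,\,B<s\}\cup\{r>0,\,Z=1\}.$$

The first event contributes at most $S^2$ to $\alpha$.

The second event has probability $e^{-q}P(g(X)<g(Y)=s)$. The condition $g(X)<g(Y)=s$ requires a token at level $s-1$. By (5), the contribution is at most $\eta\sum_{\mathcal H}s_iE|r_i|$.

For the third event, condition on all the ages. The $Z_i$ with $i\in\mathcal H$ are then independent, with means at most $\eta$. List the hot files of age at least $1$ in order of increasing age. By (1), those with $r_i>0$ form an initial segment of the list.

For $w\in[0,1]$ we have $Ee^{w(Z_i-2\eta)}\le1$. So the exponentials of the partial sums of $(s_i/S)^2(Z_i-2\eta)$ along the list form a supermartingale. The largest partial sum exceeds $t$ with probability at most $e^{-t}$, and hence has mean at most $1$. Thus
$$\sum_{\mathcal H}s_i^2P(r_i>0,Z_i=1)\le S^2+2\eta\sum_{\mathcal H}s_i^2P(r_i>0)\le S^2+2\eta\Big(\alpha+\sum_{\mathcal H}s_iE|r_i|\Big).$$

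Altogether, $\alpha\le2S^2+2\eta\alpha+3\eta\sum_{\mathcal H}s_iE|r_i|$. Since $2\eta\le1/2$, part (b) follows from (9). ∎

## References

[1] E. Friedlander and V. Aggarwal, "Generalization of LRU cache replacement policy with applications to video streaming," arXiv:1806.10853, 2018.

[2] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, vol. 14, no. 2, pp. 222–250, 1977.

[3] H. Che, Y. Tung, and Z. Wang, "Hierarchical web caching systems: Modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 7, pp. 1305–1314, 2002.

[4] C. Fricker, P. Robert, and J. Roberts, "A versatile and accurate approximation for LRU cache performance," in *Proc. ITC*, 2012.

[5] B. Jiang, P. Nain, and D. Towsley, "On the convergence of the TTL approximation for an LRU cache under independent stationary request processes," arXiv:1707.06204, 2017.

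[6] M. Brenner, "A Lyapunov analysis of LRU," M.S. thesis, University of Illinois at Urbana-Champaign.

[7] C. Gao, D. Simchi-Levi, and H. Yao, "Improving hit ratios in LLM serving: From descriptive characterization to prescriptive optimization," arXiv:2609.02027, 2026.

[8] H. Che, S. Hedayati, X. Shen, Z. Wang, and H. Jiang, "A note on characteristic time approximations for LRU caching with variable-size objects," arXiv:2612.37871, 2026.

[9] M. Garetto, E. Leonardi, and V. Martina, "A unified approach to the performance analysis of caching systems," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, vol. 1, no. 3, 2016.

[10] N. Gast and B. Van Houdt, "TTL approximations of the cache replacement algorithms LRU(m) and h-LRU," *Performance Evaluation*, vol. 117, 2017.

[11] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[12] S. N. Kruzhkov, "First order quasilinear equations in several independent variables," *Math. USSR-Sbornik*, vol. 10, 1970.

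[13] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
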